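# LIMITS OF ONE LINEAR HASH FUNCTION IN TIME-DECAYING SKETCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-decaying sketch of Cormode, Tirthapura and Xu samples a stream with the hash function $(ax+b)\bmod p$ and keeps $\tau$ elements per level. It answers any one window query with relative error $O(1/\sqrt\tau)$, with constant probability. We ask how well one copy of this sketch answers all window queries, or equivalently all decomposable decay functions, at once. Consider streams of total weight at most $n$ and a failure probability $\delta\le 1/2$, and put $s=\delta\tau/\log(n/\tau)$. When $s$ and $n/\tau$ exceed an absolute constant, we show that the worst-case error lies between $\Omega\big(\log s/(\sqrt s\,(\log\log s)^2)\big)$ and $O(\log s/\sqrt s)$. For $N\log(n/\tau)$ prescribed windows, the error is exactly of order $\log N/\sqrt s$, provided that $N$ exceeds an absolute constant and $\log N\le\log s/(\log\log s)^2$. In this range the losses from Chebyshev's inequality, from dyadic chaining, and from the union bound over levels all occur together. The hard stream has unit weights, consecutive identifiers and no duplicates. We prove corresponding bounds for ranks.

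**Key words.** data streams, time decay, linear hashing, pairwise independence, maximal inequalities

## 1. Introduction.

A summary sent by a sensor network is likely to be queried many times. An analyst may compare many window sizes, or try several decay functions and report the most striking answer. Such uses need a summary that is accurate for all of the queries together.

The sketch of Cormode, Tirthapura and Xu [3] invites this use, since its decay function can be chosen at query time. It has one source of randomness, a linear hash function, and linearity is what allows it to process a large weight quickly. The guarantee for one copy concerns one query. To control many windows, [3] takes medians over independent copies, at a logarithmic cost in space and update time.

It is natural to try to remove this cost. A fully random sample approximates all prefixes of a list, in additive error, about as well as it approximates one. Artificial pairwise independent samples can do worse, but one might expect the linear function to be better behaved. We show that it is almost as bad as pairwise independence permits.

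### 1.1. Problem Formulation.

We recall the sliding window sketch of [3, Section 4.1]. A stream element $(v,w,t,id)$ has a value, an integer weight $w\le w_{max}$, a timestamp and an identifier. It *owns* the $w$ consecutive integers starting at $w_{max}\cdot id$. Repeated copies of an element count once.

Let $p$ be a prime larger than every owned integer. The sketch draws $a,b$ independently and uniformly from $\{0,\dots,p-1\}$ and sets $h(y)=(ay+b)\bmod p$. These values are pairwise independent [2]. The integer $y$ is *sampled at level $i$* if $h(y)<\lfloor 2^{-i}p\rfloor$. This has probability $p_i=\lfloor 2^{-i}p\rfloor/p$, and $2^{-i-1}\le p_i\le2^{-i}$ whenever $2^i\le p$.

For $0\le i\le\lceil\log(w_{max}id_{max})\rceil$, level $i$ stores the $\tau$ most recent elements that own an integer sampled at that level. A query about a window uses the lowest level $\ell$ at which at most $\tau$ elements of the window own a sampled integer.

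Streams are always fixed before $a,b$ are drawn. Logarithms have base two. We write $e(y)=\exp(2\pi\sqrt{-1}\,y)$, $\mathbb T=\mathbb R/\mathbb Z$, and $\|y\|$ for the distance from $y$ to $\mathbb Z$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

### 1.2. Aggregates.

**Window Sum.** The total weight in a window is estimated by the number of its integers sampled at level $\ell$, divided by $p_\ell$. We measure relative error.

**Decayed Sum.** A decomposable decay function gives an element of age $x$ the weight $w\,g(x)$, where $g$ is nonnegative and nonincreasing. The decayed sum is a nonnegative combination of window sums, and is estimated by the same combination of their estimates. Windows are themselves decomposable, so we obtain the following.

**Observation 1.1.** *For every stream and hash function, the largest relative error over decomposable decay functions equals the largest relative error over windows.*

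**Rank.** The rank of $v$ in a window is the fraction of its weight carried by elements of value at most $v$. It is estimated by the corresponding fraction of the integers sampled at level $\ell$ (or by zero if there are none). We measure additive error.

### 1.3. Contribution.

Let $n$ bound the total weight, let $0<\delta\le1/2$, and set
$$K=\log(n/\tau),\qquad s=\frac{\delta\tau}{K},\qquad \Lambda(N,s)=\min\Big\{\log N,\ \frac{\log s}{(\log\log s)^2}\Big\}.$$
Assume that $K$, $s$ and $N$ exceed an absolute constant. Our results are as follows.

1. There are a stream and at most $NK$ windows such that, with probability greater than $\delta$, one of the windows has error $\Omega(\Lambda(N,s)/\sqrt s)$. This is our main result, Theorem 4.2.

2. On every stream, with probability at least $1-\delta$, the error is $O(\log N/\sqrt s)$ on any $NK$ prescribed windows. For all windows together the bound is $O(\log s/\sqrt s)$ (Theorem 5.2).

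3. The bounds $\Omega(\Lambda(N,s)/\sqrt s)$ and $O(\log N/\sqrt s)$ also hold for $N$ rank queries, with $s=\delta\tau$ (Theorem 5.3).

Within this range of parameters, the capacity that one copy needs for a small error $\epsilon$ on every decomposable decay function therefore satisfies
$$c\,\frac{K}{\delta\epsilon^2}\cdot\frac{\log^2(1/\epsilon)}{(\log\log(1/\epsilon))^4}\ \le\ \tau\ \le\ C\,\frac{K}{\delta\epsilon^2}\cdot\log^2(1/\epsilon).$$
Independent copies need a total capacity of only $O(\epsilon^{-2}\log(K/\epsilon\delta))$ per level. Thus replacing the repetitions of [3] by one larger sample costs asymptotically more space, even when $\delta=1/3$.

The lower bound concerns this sketch and this hash family. It leaves the single-query guarantees of [3] intact.

**Outline of the Paper.** Section 2 discusses earlier work. Section 3 constructs a random ordering under which any sequence with a large Fourier coefficient has large partial sums. Section 4 shows that linear sampling produces such sequences, and builds the stream. Section 5 gives the upper bounds and treats ranks. Section 6 concludes.

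## 2. Related Work.

The basic tool for pairwise independent sums is the Rademacher–Menshov inequality; see [8].

**Fact 2.1.** *If $Y_1,\dots,Y_N$ are real random variables with $\mathsf E[Y_iY_j]=0$ for $i\ne j$, then*
$$\mathsf E\max_j\,(Y_1+\dots+Y_j)^2\le(\log N+2)^2\sum_i\mathsf E Y_i^2 .$$

Our upper bounds apply it at each scale, in the standard manner of Gál and Koksma [5]. Menshov showed that the logarithm is necessary for general orthogonal systems, and the usual example rests on the Hilbert matrix [8].

The closest result in the streaming literature is due to Narayanan [12]. He constructed pairwise independent signs whose walk of $n$ steps has expected maximum $\Omega(\sqrt n\log n)$. With 4-wise independence the maximum is $O(\sqrt n)$ [1]. Narayanan's distribution is designed for the purpose, so his result gives no bound for a prescribed hash family. We must keep the family fixed and may choose only the input.

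Thorup [16] showed that pairwise independence suffices for bottom-$k$ and priority sampling when one subset is queried. Pagh, Pagh and Ružić [13], and Pătraşcu and Thorup [14], exhibited bad inputs for linear hash functions in linear probing and minwise hashing. Like [14], we use a small multiple of $a/p$ that lies near an integer. These papers do not treat simultaneous prefix estimates.

Linear hashing also leads to rearranged Fourier series. Building on an example of Demeter [4], Karagulyan [7] found orderings of $n$ trigonometric characters whose maximal partial sum operator has $L^2$ norm of order $\log n$. He deduced a weak-type lower bound of order $\sqrt{\log n}$. Lewko [10] obtained the $L^2$ bound for Walsh functions; see also the recent preprint [17] on rearrangements, which we do not use. The bounds of [7, 10] allow arbitrary coefficients, and an $L^2$ norm can be carried by very rare events. We need coefficients in $\{0,1\}$, a prescribed failure probability, and sampling rates that tend to zero.

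Section 3 borrows several ingredients. The last-nonzero-digit multiplier is a local field analogue of the Hilbert transform [15]. The phase functions are of Maiorana–McFarland type [11]. Randomizing a branching program by group multiplication comes from secure computation [9, 6].

## 3. An Ordering That Detects Frequencies.

### 3.1. High-level description.

The sampling pattern of a linear hash function correlates with a wave $x\mapsto e(\lambda x)$, whose frequency $\lambda$ depends on $a$. We want an ordering, chosen without knowing $\lambda$, that turns this correlation into a large partial sum.

We first work over $\mathbb F=\mathbb F_3$. Each character of $\mathbb F^D$ receives a *label* of $d$ ternary digits, and each point of $\mathbb F^D$ receives a *cut* of $d$ digits. At each point we add up the characters whose label precedes the cut. Lemma 3.1 lets us prescribe the interaction between labels and cuts through a polynomial, using only coefficients of modulus one. Lemma 3.2 chooses the polynomial so that the $d$ digits contribute with a common sign.

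Lemma 3.3 transfers the construction to the integers. It also concentrates the effect on an event of any desired small probability, and rounds the coefficients to zero or one.

### 3.2. Formal Description.

Let $\omega=e(1/3)$. A *branching program of size $r$* in the variables $k\in\mathbb F^d$ is a strictly upper triangular $r\times r$ matrix $\Pi(k)$ whose entries are affine in $k$. We view the entries as edge labels of an acyclic graph. The program computes the sum, over paths from vertex $1$ to vertex $r$, of the product of the edge labels. This equals $((I-\Pi(k))^{-1})_{1r}$.

**Lemma 3.1.** *Let $P:\mathbb F^d\to\mathbb F$ be a sum of functions computed by programs of sizes $r_1,r_2,\dots$, and suppose that each variable $k_l$ is the label of some edge. Then for some $D\le4\sum_j r_j^2$ there are maps $\alpha,\beta:\mathbb F^D\to\mathbb F$ and $\mathrm{lab},\mathrm{cut}:\mathbb F^D\to\mathbb F^d$ such that, for all $k$ and $\xi$,*
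$$3^{-D/2}\sum_{x\in\mathbb F^D}\omega^{\alpha(x)+k\cdot \mathrm{lab}(x)+\xi\cdot x}=\omega^{P(k)+\beta(\xi)+k\cdot \mathrm{cut}(\xi)}. \tag{3.1}$$
*Moreover, $\mathrm{cut}(\xi)$ is uniform when $\xi$ is uniform.*

*Proof.* For a program of size $r$, consider the algebra of pairs of $r\times r$ matrices with product
$$(X,Y)(X',Y')=(XX',\,XY'+YX')$$
and identity $1=(I,0)$. Let $J$ be the subspace in which $X$ is strictly upper triangular. Then $G=1+J$ is a group, and multiplication by $G$ on either side preserves $J$. Since the trace is invariant under conjugation, $\psi(X,Y)=\operatorname{tr}(X^{-1}Y)$ is a homomorphism from $G$ to $(\mathbb F,+)$. Let $E_{r1}$ be the matrix unit and put $M(k)=(I-\Pi(k),E_{r1})\in G$. Then $\psi(M(k))$ is the output of the program.

Now take direct products over all the programs, add their homomorphisms, and keep the names $J,G,\psi,M$. We have $\psi(M(k))=P(k)$ and $M(k)=M_0+\sum_l k_lM_l$, with $M_0\in G$ and $M_1,\dots,M_d\in J$. The elements $M_1,\dots,M_d$ are linearly independent, because the edge labels determine $k$.

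Fix a basis of $J$ and identify $J^2$ with $\mathbb F^D$, where $D=2\dim J\le4\sum_j r_j^2$. For $x=(x_1,x_2)\in J^2$, the expression
$$\psi(1+x_1)-x_2\cdot\big(M(k)(1+x_1)^{-1}-1\big)$$
is affine in $k$. Write it as $\alpha(x)+k\cdot\mathrm{lab}(x)$.

Let $\xi=(\xi_1,\xi_2)$. On the left of (3.1), the sum over $x_2$ vanishes unless $M(k)(1+x_1)^{-1}=1+\xi_2$, in which case it contributes the factor $3^{D/2}$. The only surviving $x_1$ is given by $1+x_1=(1+\xi_2)^{-1}M(k)$. The left side is therefore $\omega$ raised to the power
$$P(k)-\psi(1+\xi_2)+\xi_1\cdot\big((1+\xi_2)^{-1}M(k)-1\big).$$
This has the required form, with $\mathrm{cut}(\xi)_l=\xi_1\cdot\big((1+\xi_2)^{-1}M_l\big)$. For each $\xi_2$, these are independent linear forms in $\xi_1$, which proves uniformity. ∎

We order $\mathbb F^d$ lexicographically, with $0<1<2$ and the first coordinate most significant.

**Lemma 3.2.** *For every $d\ge20$ there are $D=O(d\log d)$ and maps $\beta,\mathrm{lab},\mathrm{cut}$ on $\mathbb F^D$ for which the numbers*
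$$\Gamma(x)=\mathsf E_\xi\Big[\omega^{\xi\cdot x-\beta(\xi)}\,\mathbf 1[\mathrm{lab}(x)<\mathrm{cut}(\xi)]\Big]$$
*satisfy $\sum_x|\Gamma(x)|\ge3^{D/2}d/10$.*

*Proof.* **The polynomial.** Let $P^*(k)$ be the last nonzero coordinate of $k$, with $P^*(0)=0$. We approximate $P^*$ by a sum of small programs. Divide the coordinates into consecutive groups of length $q=\lceil\log_3(100d)\rceil$, the last of which may be shorter. Set
$$P(k)=\sum_{l=1}^d k_l\prod_{l'}(1-k_{l'})(1+k_{l'}),$$
where $l'$ runs over the coordinates after $l$ that lie in the group of $l$ or in the next group.

The terms belonging to one group have a program of size at most $4q+2$. Form a path with two edges, labeled $1-k_{l'}$ and $1+k_{l'}$, for each coordinate of this group and the next, in order. Then add a source. For each $l$ in the group, join the source by an edge labeled $k_l$ to the vertex just after the two edges of $l$. Lemma 3.1 now applies with $D=O((d/q)q^2)=O(d\log d)$.

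In $\mathbb F$, the product $(1-y)(1+y)$ is the indicator of $y=0$. Hence $P(k)=P^*(k)$ unless an all-zero group precedes a nonzero group. Let $\mathsf E_j$ denote the average over $k\in\mathbb F^j\times\{0\}^{d-j}$. Under this distribution such an all-zero group must lie within the first $j$ coordinates. So $P\ne P^*$ with probability at most $d\,3^{-q}\le1/100$.

**The partial sums.** Put
$$S(\xi)=3^{-D/2}\sum_{x:\ \mathrm{lab}(x)<\mathrm{cut}(\xi)}\omega^{\alpha(x)+\xi\cdot x-\beta(\xi)} .$$
Group the terms by the first coordinate $j$ in which label and cut differ, and by the difference $u=\mathrm{cut}(\xi)_j-\mathrm{lab}(x)_j\in\{1,2\}$. This fixes the first $j$ digits $y$ of the label. The indicator of that condition is $\mathsf E_j\,\omega^{k\cdot(\mathrm{lab}(x)-y)}$, where $y$ is padded with zeros. By (3.1), the group contributes
$$\Phi_j(u)=\mathsf E_j\,\omega^{P(k)+uk_j}.$$
The group is present exactly when $\mathrm{cut}(\xi)_j\ge u$. Since the cut is uniform,
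$$\mathsf E_\xi S(\xi)=\sum_{j=1}^d\Big(\tfrac23\Phi_j(1)+\tfrac13\Phi_j(2)\Big). \tag{3.2}$$

Replacing $P$ by $P^*$ changes the right side by at most $d/50$. Let $\sigma_j=\mathsf E_j\,\omega^{P^*(k)}$. Conditioning on $k_j$ gives $\sigma_0=1$ and $\sigma_j=(\sigma_{j-1}-1)/3$, so $\sigma_j=-\frac12+\frac32 3^{-j}$. The same conditioning shows that, with $P^*$ in place of $P$,
$$\Phi_j(1)=\frac{\sigma_{j-1}-1}{3},\qquad\Phi_j(2)=\frac{\sigma_{j-1}+2}{3}.$$
The $j$th term of (3.2) is then $\sigma_{j-1}/3$. Consequently
$$\operatorname{Re}\mathsf E_\xi S(\xi)\le-\frac d6+\frac34+\frac d{50}\le-\frac d{10}.$$
Since $\mathsf E_\xi S(\xi)=3^{-D/2}\sum_x\omega^{\alpha(x)}\Gamma(x)$, the lemma follows. ∎

### 3.3. Passing to the Integers.

**Lemma 3.3.** *Let $d\ge20$, $\mu\ge1$ and $U\ge2^{C_1d\log^2d}$ be integers, with $C_1$ sufficiently large. There are an integer $\nu\in[\mu U/2,\mu U]$, a probability vector $\rho$ on $\{0,\dots,\nu-1\}$, and a random chain*
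$$\emptyset=A_1\subseteq A_2\subseteq\dots\subseteq A_{3^d}\subseteq\{0,\dots,\nu-1\}$$
*with the following property. For a real sequence $z$, write $z^*=\max_j|\sum_{x\in A_j}z_x|$. For every fixed $z$ and real $\lambda$, there is an event $\mathcal E$ of probability $1/(2\mu)$ such that*
$$\mathsf E[\mathbf 1_{\mathcal E}\,z^*]\ \ge\ \frac d{200}\sqrt{\frac\nu\mu}\ \Big|\sum_x\rho_xz_xe(-\lambda x)\Big| .$$

*Proof.* Take the objects of Lemma 3.2, and set $L=\lfloor U^{1/D}\rfloor$ and $\nu=\mu L^D$. By taking $C_1$ large, we ensure $L\ge CD^3$ for any desired constant $C$. In particular $L^D\ge U(L/(L+1))^D\ge U/2$.

Let $\mathbf u=(1,L,\dots,L^D)$. We identify each vector
$$\mathbf x\in\{0,\dots,L-1\}^D\times\{0,\dots,\mu-1\}$$
with the integer $x=\mathbf x\cdot\mathbf u\in\{0,\dots,\nu-1\}$. Write $\bar x\in\mathbb F^D$ for its first $D$ coordinates reduced modulo $3$.

**A test function.** For $\theta\in\mathbb T^{D+1}$ and $j\le D$, write $\theta_j=\xi_j/3+\vartheta_j$, with $\xi_j\in\{0,1,2\}$ and $0\le\vartheta_j<1/3$. Put $\mathrm{cut}(\theta)=\mathrm{cut}(\xi)$, and define
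$$\Psi(\theta)=\mathbf 1\big[\|\theta_{D+1}\|\le\tfrac1{4\mu}\big]\ \omega^{-\beta(\xi)}\prod_{j\le D}e(-3L\vartheta_j^2/2),$$
$$\gamma_x=\int_{\mathbb T^{D+1}}\Psi(\theta)\,\mathbf 1[\mathrm{lab}(\bar x)<\mathrm{cut}(\theta)]\,e(\mathbf x\cdot\theta)\,d\theta .$$
The integral factors as
$$\gamma_x=\Gamma(\bar x)\cdot\prod_{j\le D}3F(\mathbf x_j)\cdot\int_{-1/(4\mu)}^{1/(4\mu)}e(\mathbf x_{D+1}\vartheta)\,d\vartheta,\qquad F(y)=\int_0^{1/3}e\Big(y\vartheta-\frac{3L\vartheta^2}2\Big)d\vartheta .$$
The last factor of $\gamma_x$ is at least $1/(\pi\mu)$, because $0\le\mathbf x_{D+1}<\mu$.

Over the whole real line, the Fresnel integral corresponding to $F(y)$ has modulus $(3L)^{-1/2}$. Let $0<y<L$. On the two omitted half-lines the derivative of the phase is monotone, with modulus at least $y$ and $L-y$ respectively. Integration by parts gives
$$|F(y)|\ge(3L)^{-1/2}-\frac1y-\frac1{L-y}.$$
Each residue class modulo $3$ has at least $L/3-1$ members in $(0,L)$. The sum of $3|F(y)|$ over any class is therefore at least
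$$\sqrt{L/3}-O(\log L)\ \ge\ \Big(1-\frac1{2D}\Big)\sqrt{L/3}.$$
Together with Lemma 3.2, this yields
$$\sum_x|\gamma_x|\ \ge\ \frac{3^{D/2}d}{10}\cdot\frac12\Big(\frac L3\Big)^{D/2}\cdot\frac1\pi=\frac d{20\pi}\sqrt{\frac\nu\mu}. \tag{3.3}$$
Let $\rho_x$ be proportional to $|\gamma_x|$, and write $\gamma_x=|\gamma_x|e(\phi_x)$.

**The chain.** Draw $\zeta\in\mathbb T^{D+1}$ and $\zeta'\in\mathbb T$ independently and uniformly. Let $I_x$ be the indicator of $\|\zeta'+\mathbf x\cdot\zeta-\phi_x\|<1/4$. The chain consists of the sets
$$\{x:\ I_x=1,\ \mathrm{lab}(\bar x)<y\},\qquad y\in\mathbb F^d .$$
Integrating over $\zeta'$ gives $\mathsf E_{\zeta'}[I_xe(-\zeta')]=e(\mathbf x\cdot\zeta-\phi_x)/\pi$. The point $\theta=\zeta+\lambda\mathbf u$ is uniform, so
$$\mathsf E\Big[e(-\zeta')\Psi(\theta)\sum_{x:\ \mathrm{lab}(\bar x)<\mathrm{cut}(\theta)}I_xz_x\Big]=\frac1\pi\sum_x|\gamma_x|\,z_x\,e(-\lambda x).$$
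Let $\mathcal E$ be the event $\|\theta_{D+1}\|\le1/(4\mu)$. The quantity inside the expectation has modulus at most $\mathbf 1_{\mathcal E}z^*$. Now apply (3.3) and $20\pi^2<200$. ∎

## 4. A Lower Bound for Sliding Windows.

### 4.1. Frequencies in a Linear Sample.

At a high level almost no identifier is sampled, and the variance of the sampling indicator is spread over many harmonics. We isolate one harmonic by grouping identifiers into blocks.

Fix a level $i\ge34$ with $2^i<p$, and let $B=2^{i-34}$. A *segment* is an interval of $\nu B$ integers in $[1,p-1]$, divided into consecutive *blocks* $0,\dots,\nu-1$ of length $B$. Let $n_x$ be the number of integers in block $x$ that are sampled at level $i$, and put $z_x=n_x-Bp_i$. We have $2^{-35}\le Bp_i\le1$. By pairwise independence, the $z_x$ are orthogonal and $\mathsf E z_x^2\le1$.

**Lemma 4.1.** *Let $c_1=10^{-6}\,2^{-35}$. For every segment and every probability vector $\rho$, with probability at least $0.98$ over $h$ there is a real $\lambda$ with*
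$$\Big|\sum_x\rho_xz_xe(-\lambda x)\Big|\ge c_1 .$$

*Proof.* By Dirichlet's approximation theorem, for each $a$ we can choose an integer $\kappa=\kappa(a)$ with
$$1\le\kappa\le2^{i-17},\qquad\|\kappa a/p\|\le2^{17-i}.$$
Let $y_x$ be the first integer of block $x$. Put $\eta_x=\kappa(ay_x+b)/p$ and $\chi_x=1-\cos2\pi\eta_x$. Then $8\|\eta_x\|^2\le\chi_x\le20\|\eta_x\|^2$.

Suppose that block $x$ contains a sampled integer $y$. Then $0\le\kappa h(y)/p<2^{-17}$, and hence
$$\|\eta_x\|\le2^{-17}+B\,2^{17-i}=2^{-16}.$$
Thus $n_x>0$ implies $\chi_x\le10^{-8}$. By Markov's inequality, $\sum_x\rho_xn_x\le100Bp_i$ with probability at least $0.99$. In that case
$$\sum_x\rho_x\chi_xn_x\le10^{-6}Bp_i . \tag{4.1}$$

For fixed $a$, the residue $\kappa b\bmod p$ is uniform. So each $x$ satisfies $\|\eta_x\|<10^{-3}$ with probability at most $0.002+1/p\le0.005$. By Markov's inequality, these $x$ have total $\rho$-weight at most $1/2$ with probability at least $0.99$. In that case
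$$\sum_x\rho_x\chi_x\ge4\cdot10^{-6}. \tag{4.2}$$

Together, (4.1) and (4.2) give $|\sum_x\rho_x\chi_xz_x|\ge3\cdot10^{-6}Bp_i\ge3c_1$. Now $\eta_x=\eta_0+\lambda_0x$ with $\lambda_0=\kappa aB/p$. Since $z$ is real,
$$\Big|\sum_x\rho_x\chi_xz_x\Big|\le\Big|\sum_x\rho_xz_x\Big|+\Big|\sum_x\rho_xz_xe(-\lambda_0x)\Big|.$$
Hence $\lambda=0$ or $\lambda=\lambda_0$ has the required property. ∎

### 4.2. Construction of the Stream.

For a list of distinct integers, let $X_i(m)$ count those among the first $m$ that are sampled at level $i$. Put $Z_i(m)=X_i(m)-p_im$.

**Theorem 4.2 (Lower Bound).** *Let $0<\delta\le1/2$, $K=\log(n/\tau)$ and $s=\delta\tau/K$, and suppose that $K,s,N\ge C$. Let $w_{max}=1$, and let $p>n$ be prime. There are a stream of $n$ elements of weight one with identifiers $1,\dots,n$, and a set of at most $NK$ windows, with the following property. With probability greater than $\delta$, the estimate for one of these windows has relative error at least*
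$$c\,\Lambda(N,s)/\sqrt s .$$
*In particular, for some such stream, with probability greater than $\delta$ some decomposable decay function has relative error at least $c\log s/(\sqrt s\,(\log\log s)^2)$.*

*Proof.* We construct a random stream independently of $h$, and fix it at the end.

**Parameters.** Set
$$c_2=\frac{c_1}{200},\quad c_3=\frac{c_2^2}{1600},\quad R=\Big\lceil\frac{16}{c_3}\Big\rceil,\quad\mu=\Big\lceil\frac K\delta\Big\rceil,\quad U=\Big\lfloor\frac\tau{R\mu}\Big\rfloor .$$
For $C$ large we have $U\ge\tau/(2R\mu)\ge s/(4R)$. Let $d$ be the largest integer such that $R\,3^d\le N$ and $2^{C_1d\log^2d}\le s/(4R)$. Then $d\ge20$ and $d=\Omega(\Lambda(N,s))$. Lemma 3.3 supplies $\nu$, $\rho$ and a random chain, with
$$\tau/(4R)\le\nu\le\tau/R .$$

**The stream.** Begin with the list $1,\dots,n$. For each integer $i$ with $34\le i\le K$, let
$$m_i^-=\tfrac58\tau2^i,\qquad m_i^+=\tfrac78\tau2^i .$$
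The intervals $(m_i^-,m_i^+]$ are disjoint and lie in $[1,n]$. Place $R$ disjoint level-$i$ segments in the $i$th interval. They fit because $R\nu\le\tau$. The total number of segments is between $RK/2$ and $RK$.

For each segment draw an independent chain, and reorder its blocks so that every $A_j$ is an initial run of blocks. The element in position $m$ of the resulting list receives timestamp $n+1-m$ and value $m$. Windows are then prefixes of the list.

The $j$th *checkpoint* of a segment is the prefix that ends after its first $|A_j|$ blocks. The checkpoints are our windows, and there are at most $RK3^d\le NK$ of them. Since $A_1=\emptyset$, each sum $\sum_{x\in A_j}z_x$ is the difference of the values of $Z_i$ at two checkpoints.

**Good segments.** Call a level-$i$ segment *good for $h$* if the following conditions hold.

1. The conclusion of Lemma 4.1 holds for $\rho$.
2. The expectation of $(z^*)^2$ over the chain is at most $400d^2\nu$.
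3. $X_{i-1}(m_i^-)>\tau$ and $X_i(m_i^+)\le\tau$.

Reordering does not change the set of identifiers in the first $m_i^\pm$ positions. So goodness depends on $h$ alone.

Condition 1 fails with probability at most $0.02$. For each fixed chain, Fact 2.1 gives
$$\mathsf E_h(z^*)^2\le(d\log3+2)^2\nu\le4d^2\nu .$$
By Markov's inequality, condition 2 fails with probability at most $0.01$. The two counts in condition 3 have means at least $5\tau/4-1$ and at most $7\tau/8$, respectively, and variances at most $5\tau/4$. By Chebyshev's inequality, condition 3 fails with probability $O(1/\tau)\le0.01$.

Each segment is thus good with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$ at least half of the segments are good.

**One good segment.** Fix $h$ and a segment that is good for it, and put $H=c_2d\sqrt{\nu\mu}$. Lemma 3.3, conditions 1 and 2, and the Cauchy–Schwarz inequality give
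$$c_2d\sqrt{\nu/\mu}\ \le\ \mathsf E[\mathbf 1_{\mathcal E}z^*]\ \le\ \frac H{2\mu}+20d\sqrt\nu\,\sqrt{\Pr[z^*\ge H]} .$$
The first term on the right is half of the left side. Hence, over the choice of the chain,
$$\Pr[z^*\ge H]\ge c_3/\mu .$$

If $z^*\ge H$, some checkpoint $m\in[m_i^-,m_i^+]$ has $|Z_i(m)|\ge H/2$. By condition 3, the sketch answers this window from level $i$. Its relative error is
$$\frac{|Z_i(m)|}{p_im}\ \ge\ \frac H{2\tau}\ \ge\ \frac{c_2d}{4\sqrt{Rs}}, \tag{4.3}$$
where we used $\nu\ge\tau/(4R)$ and $\mu/\tau\ge1/s$.

**All segments.** For fixed $h$ the chains are independent. If at least $RK/4$ segments are good, then (4.3) holds at some checkpoint with probability at least
$$1-\exp\Big(-\frac{c_3RK}{4\mu}\Big)\ge1-\exp(-2\delta).$$
Over both $h$ and the chains, the probability is at least $0.9(1-\exp(-2\delta))$. By concavity this exceeds $\delta$ for $0<\delta\le1/2$. Some fixed choice of the chains therefore gives probability greater than $\delta$ over $h$ alone. This choice fixes both the stream and the windows.

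The last assertion follows by taking $N\ge s$ and using Observation 1.1. ∎

## 5. Upper Bounds and Ranks.

### 5.1. Sliding Windows.

The upper bounds use only pairwise independence. We first treat a single scale.

**Lemma 5.1.** *Let $r\ge1$ with $2^{r+1}\le p$. Consider a list of $V\le\tau2^r$ distinct integers in $[0,p-1]$, and $N\ge1$ designated prefix lengths. For $\epsilon>0$, except with probability*
$$\frac2\tau+\frac{32(\log N+2)^2}{\epsilon^2\tau},$$
*we have $X_{r+1}(V)\le\tau$, and $|Z_i(m)|\le\epsilon p_i\tau2^{r-1}$ for all $i\le r+1$ and all designated $m$.*

*Proof.* The count $X_{r+1}(V)$ has mean and variance at most $\tau/2$. Chebyshev's inequality gives the first term. By Fact 2.1 and Markov's inequality, the bound at level $i$ fails with probability at most
$$\frac{(\log N+2)^2\,p_i\tau2^r}{(\epsilon p_i\tau2^{r-1})^2}\le\frac{8\cdot2^{i-r}(\log N+2)^2}{\epsilon^2\tau}.$$
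Summing over $i\le r+1$ gives the second term. ∎

**Theorem 5.2 (Upper Bound).** *Let $\delta,K,s,N$ be as in Theorem 4.2, and fix any stream of total weight at most $n$.*

*(a) For any set of at most $NK$ windows, with probability at least $1-\delta$ all of them have relative error $O(\log N/\sqrt s)$.*

*(b) With probability at least $1-\delta$, all windows and all decomposable decay functions have relative error $O(\log s/\sqrt s)$.*

*Proof.* List the owned integers from most recent to oldest. A window of weight $m$ is the prefix of length $m$. If $m\le\tau$, it is answered exactly at level zero. Otherwise it belongs to a *scale* $r$, defined by $\tau2^{r-1}<m\le\tau2^r$, with $1\le r\le\lceil K\rceil$.

For each scale that occurs, level $r+1$ exists and $2^{r+1}\le p$, since $\tau$ is large. Apply Lemma 5.1 to the list truncated at length $\tau2^r$. When its conclusion holds, every window of scale $r$ is answered at a level at most $r+1$, and each designated window has relative error at most $\epsilon$.

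(a) Designate the $N_r$ given windows of scale $r$. Concavity of $y\mapsto\log^2(y+3)$ gives
$$\sum_r\log^2(N_r+3)=O(K\log^2N).$$
The total failure probability is $O\big(K/\tau+K\log^2N/(\epsilon^2\tau)\big)$. This is at most $\delta$ when $\epsilon$ is a sufficiently large multiple of $\log N/\sqrt s$.

(b) Divide $[\tau2^{r-1},\tau2^r]$ into $\lceil s\rceil$ equal cells. In each cell, designate the smallest and the largest prefix length that it contains, if any. Since $X_i$ is nondecreasing, any $m$ between two such lengths $m'\le m''$ satisfies
$$|Z_i(m)|\le\max\{|Z_i(m')|,|Z_i(m'')|\}+p_i\tau2^{r-1}/s .$$
The computation in (a), with $N=2\lceil s\rceil$, now covers all windows with additional error $1/s$. Observation 1.1 covers the decay functions. ∎

The same argument gives the bound for independent copies quoted in Section 1.3. Use $\lceil1/\epsilon\rceil$ cells per scale. By Lemma 5.1 with $N=2$, one copy of capacity $O(\epsilon^{-2})$ has error $O(\epsilon)$ throughout a given cell with probability at least $2/3$. There are $O(K/\epsilon)$ cells. So the median of $O(\log(K/\epsilon\delta))$ copies is accurate on all of them with probability at least $1-\delta$.

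### 5.2. Ranks.

All rank queries about one window use the same level. The factor $K$ then disappears, but the chaining loss remains.

**Theorem 5.3.** *Let $0<\delta\le1/2$ and $s=\delta\tau$, and suppose that $s,N\ge C$.*

*(a) For every stream, window and set of $N$ values, with probability at least $1-\delta$ all their ranks have additive error $O(\log N/\sqrt s)$.*

*(b) Let $n=7\cdot2^{31}\tau$, let $w_{max}=1$, and let $p>n$ be prime. There are a stream of $n$ elements of weight one and at most $N$ values such that, with probability greater than $\delta$, one of their ranks in the whole stream has error $\Omega(\Lambda(N,s)/\sqrt s)$.*

*Proof.* List the $V$ integers owned by the window in order of value. For a prefix of length $m$, the error is
$$\frac{X_\ell(m)}{X_\ell(V)}-\frac mV=\frac{Z_\ell(m)-(m/V)Z_\ell(V)}{X_\ell(V)} . \tag{5.1}$$

(a) If $V\le\tau$, the answers are exact. Otherwise apply Lemma 5.1 at the scale of $V$, designating $V$ and the $N$ prefixes. Take $\epsilon$ to be a sufficiently large multiple of $\log N/\sqrt s$. If $\epsilon\le1/2$, then (5.1) has modulus at most $4\epsilon$. If $\epsilon>1/2$, the claim is trivial.

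(b) Use the construction of Theorem 4.2 with the single level $i=34$ and with $\mu=\lceil1/\delta\rceil$. There are $R$ segments, and $n=m_{34}^+$. Add the condition $|Z_{34}(n)|\le10\sqrt\tau$ to the definition of a good segment. It fails with probability at most $0.01$, so each segment is still good with probability at least $0.95$.

As before, with probability at least
$$0.9\big(1-\exp(-c_3R/(2\mu))\big)>\delta,$$
some good segment has a checkpoint $m$ with $|Z_{34}(m)|\ge H/2$. In that case $\ell=34$ and $0<X_\ell(n)\le\tau$. Taking $C$ large makes $d$ large enough that $H\ge40\sqrt\tau$. Then (5.1) has modulus at least $H/(4\tau)=\Omega(\Lambda(N,s)/\sqrt s)$. Finally, fix the chains by averaging. ∎

## 6. Concluding Remarks.

We have determined the worst-case error of one copy of the time-decaying sketch on $NK$ prescribed windows, up to a constant factor, when $K$, $s$ and $N$ are large and $\log N\le\log s/(\log\log s)^2$. In this range no pairwise independent family is worse than linear hashing by more than a constant factor. For all windows together, a factor $(\log\log s)^2$ in the error remains open. One factor $\log\log s$ comes from the programs in Lemma 3.2, and the other from the passage to the integers in Lemma 3.3.

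Our constants are large and the order of the identifiers is adversarial, so the results are consistent with the favorable experiments in [3]. They show that a worst-case guarantee for all decomposable decay functions at once is asymptotically cheaper to obtain from several linear hash functions than from one.
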